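\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\IL}{\mathbb L}
\newcommand{\IM}{\mathbb M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\dd}{\mathrm d}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title[Thom's gradient conjecture for SGD]{Thom's gradient conjecture and exact rates\\ for stochastic gradient descent}
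\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how stochastic gradient descent (SGD) approaches its limit when the objective function is analytic or, more generally, locally Lipschitz and subanalytic. For step-sizes $n^{-\gamma}$ with $\frac12<\gamma<1$ and martingale noise with bounded moments, almost every bounded run converges and obeys a dichotomy. Either its error is at most $n^{1/2-\gamma+o(1)}$, the size of the noise that is still to come, or the error is asymptotic to a non-zero vector times a rational power of the elapsed time. Thus Thom's gradient conjecture holds for SGD down to the noise level, and this level cannot be lowered. Nothing is assumed about the Hessian, the critical set or the covariance of the noise. The result covers momentum and ReLU networks, and it has a counterpart for runs that escape to infinity. An example shows that the limit direction of SGD need not be the limit direction of any trajectory of the gradient flow.
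\end{abstract}

\maketitle

\section{Introduction}
This article is about the fine asymptotics of stochastic gradient descent for an objective function $f:\R^d\to\R$. On a probability space with filtration $(\cF_n)_{n\in\N_0}$ we consider an adapted process satisfying
\begin{align}\label{eq:sgd}
X_n=X_{n-1}+\gamma_n(\Gamma_n+D_n),\qquad n\in\N,
\end{align}
where
\begin{itemize}
\item the \emph{step-sizes} are $\gamma_n=C_\gamma n^{-\gamma}$ with $C_\gamma>0$ and $\gamma\in(\frac12,1)$, so that the \emph{elapsed time} $t_n=\gamma_1+\dots+\gamma_n$ is of order $n^{1-\gamma}$,
\item the \emph{drift} $\Gamma_n$ is $-\nabla f(X_{n-1})$, or a negative generalised gradient if $f$ is not smooth, and
\item the \emph{noise} $(D_n)_{n\in\N}$ is adapted.
\end{itemize}

Such schemes go back to Robbins and Monro \cite{RM}. They are modelled on the gradient flow $\dot x=-\nabla f(x)$, which is well understood for analytic $f$. \L ojasiewicz \cite{Lo} proved that bounded trajectories converge. Thom conjectured that they also have a limit direction, that is, $(x(t)-x_\infty)/|x(t)-x_\infty|$ converges. This was proved by Kurdyka, Mostowski and Parusi\'nski \cite{KMP}. Choi and Hung \cite{CH} added the exact rate: unless the convergence is exponential, $t^a(x(t)-x_\infty)$ has a non-zero limit for a rational $a>0$. For trajectories escaping to infinity see \cite{DJK}, and for the stronger property of non-oscillation see the recent preprints \cite{NO1,NO2}.

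For SGD, the analogue of \L ojasiewicz's theorem is due to Tadi\'c \cite{Ta} and to Dereich and Kassing \cite{DK}, whose setting we adopt. For noise of order one they need $\gamma>\frac34$ and $\gamma>\frac23$, respectively. \L ojasiewicz-inequalities also give upper bounds for the error \cite{Ta,FEHK}. For non-smooth subanalytic $f$, accumulation points are critical \cite{DDKL}, and the noiseless method converges for step-sizes of order $1/n$ \cite{LS,CS}. These results give neither the true size of the error at a degenerate critical point nor its direction. We prove the stochastic counterpart of the theorems in \cite{KMP} and \cite{CH}.

We call a set or map \emph{definable} if it is globally subanalytic \cite{DM}. Semialgebraic maps and restrictions of analytic maps to closed balls are definable.

\begin{defi}
A \emph{tame landscape} consists of a locally Lipschitz function $f:\R^d\to\R$ and a locally bounded set-valued map $\cG:\R^d\rightrightarrows\R^d$ with closed graph and non-empty convex values such that
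\begin{enumerate}
\item[(i)] the restrictions of $f$ and $\cG$ to every closed ball are definable, and
\item[(ii)] for every absolutely continuous curve $b$ and almost every $s$,
\begin{align}\label{eq:chain}
(f\circ b)'(s)=\langle g,b'(s)\rangle\quad\text{for all }g\in\cG(b(s)).
\end{align}
\end{enumerate}
The landscape is \emph{globally tame} if $f$ and $\cG$ are definable on $\R^d$.
\end{defi}

Condition (ii) says that $\cG$ is a conservative field in the sense of \cite{BP}. One may take the gradient of an analytic function or the Clarke subdifferential of a locally Lipschitz subanalytic function. From now on we assume that $-\Gamma_n\in\cG(X_{n-1})$.

\begin{defi}
Let $\sigma\ge0$ and $q\in[2,\infty)$.
\begin{enumerate}
\item $\IL$ is the event that $(X_n)$ is bounded, and $\IL^\sigma\supset\IL$ is the event that
$\sup\{|g|:g\in\cG(z),\,|z-X_n|\le1\}=O(n^\sigma)$.
\item $\IM^{\sigma,q}$ is the event that $\E[|D_n|^q|\cF_{n-1}]^{1/q}=O(n^\sigma)$ and that $\E[D_n|\cF_{n-1}]=0$ for all large $n$. We put $\IM^{\sigma,\infty}=\bigcap_{q=2}^\infty\IM^{\sigma,q}$.
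\end{enumerate}
\end{defi}

\begin{theorem}\label{theo1}
Let $(f,\cG)$ be a tame landscape, and let $\sigma\ge0$ and $q\in[2,\infty]$ satisfy
\begin{align}\label{eq:alpha}
\alpha:=\gamma-\tfrac12-\sigma-\tfrac1q>0.
\end{align}
Almost surely on $\IL\cap\IM^{\sigma,q}$, the sequence $(X_n)$ converges to a point $X_\infty$ with $0\in\cG(X_\infty)$, and exactly one of the following holds.
\begin{enumerate}
\item[(N)] \emph{Noise regime.} For every $\eps>0$,
\begin{align*}
|X_n-X_\infty|=O(n^{-\alpha+\eps}),\qquad |f(X_n)-f(X_\infty)|=O(n^{-2\alpha-(1-\gamma)+\eps}).
\end{align*}
\item[(D)] \emph{Drift regime.} There are a rational $a\in(0,\frac{\alpha}{1-\gamma})$ and $\Theta\in\R^d\setminus\{0\}$ with
\begin{align*}
t_n^{a}(X_n-X_\infty)\to\Theta,\qquad t_n^{1+2a}\bigl(f(X_n)-f(X_\infty)\bigr)\to\frac{a^2}{1+2a}|\Theta|^2 .
\end{align*}
\end{enumerate}
On $\{|X_\infty|\le R\}$, the random exponent $a$ lies in a finite set that depends only on the landscape and on $R$.
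\end{theorem}

\begin{rem}
\begin{enumerate}
\item For $\sigma=0$ and $q=\infty$, the bounds in (N) read $n^{1/2-\gamma+\eps}$ and $n^{-\gamma+\eps}$. In this case the threshold $\alpha$ is optimal. Take $f(x)=x_1^2$ on $\R^2$ and independent random signs as noise. By the central limit theorem and the zero-one law, the second coordinate of $n^{\gamma-1/2}(X_n-X_\infty)$ almost surely has upper limit $+\infty$ and lower limit $-\infty$. For $\gamma\le\frac12$ this scheme diverges. We do not claim that the term $\frac1q$ is optimal, and we do not treat $\gamma=1$.
\item Convergence is proved in \cite{DK} for general \L ojasiewicz-functions and for drifts that only satisfy an angle condition. In that generality there is no limit direction, even without noise. See \cite{DHL}, or consider $\dot x=-(1+i)|x|^2x$ in $\mathbb C$.
\item It is suggested in \cite{DK} that Ruppert--Polyak averaging may help on degenerate landscapes. In the drift regime it does not. Summation shows that $t_n^a(\frac1n\sum_{k\le n}X_k-X_\infty)\to\Theta/(1-a(1-\gamma))$, so the average is asymptotically further from the limit than the last iterate.
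\end{enumerate}
\end{rem}

Our second result describes the runs that do not stay bounded. Note that $\IL^0$ is the sure event if $\cG$ is bounded.

\begin{theorem}\label{theo2}
Let $(f,\cG)$ be globally tame, let $f$ be bounded from below, and assume \eqref{eq:alpha}. Almost surely on $(\IL^\sigma\setminus\IL)\cap\IM^{\sigma,q}$, the limit $f_\infty=\lim f(X_n)$ exists, and there are a rational $a\in(-\frac12,0)$ and $\Theta\ne0$ with
\begin{align*}
t_n^{a}X_n\to\Theta,\qquad t_n^{1+2a}\bigl(f(X_n)-f_\infty\bigr)\to\frac{a^2}{1+2a}|\Theta|^2 .
\end{align*}
\end{theorem}

One might hope to deduce Theorem~\ref{theo1} from \cite{KMP} by finding a gradient trajectory that shadows the SGD, in the spirit of \cite{BH}. This is impossible. Proposition~\ref{prop:example} gives a polynomial for which SGD is in the drift regime and $\Theta$ is orthogonal to every gradient trajectory with the same limit.

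The main difficulty is that the one-step Taylor estimate allows noise of order one to raise $f$ by $\sum_{k>n}\gamma_k^2\asymp t_n\gamma_n$, whereas we need a precision close to $\gamma_n$. We therefore test the dynamics against Lipschitz vector fields along which $f$ varies slowly. Vector fields of this kind originate in the Lipschitz stratifications of Mostowski \cite{Mo} and Parusi\'nski \cite{Pa}, and such stratifications were applied to subgradient methods in \cite{LS,CS}. We construct the fields directly from a selection theorem of Fefferman and Shvartsman \cite{FS}, and we estimate the resulting integrals by Young's method \cite{Yo}. The last part of the proof follows the plan of \cite{KMP}: we first find a characteristic exponent and then run \L ojasiewicz's argument for a rescaled objective function.

Section~\ref{sec2} adds momentum and reduces both theorems to a deterministic statement. Section~\ref{sec3} constructs the vector fields, Section~\ref{sec4} proves a descent inequality, and Section~\ref{sec5} proves the deterministic statement. Section~\ref{sec6} treats neural networks and the example.

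\section{Momentum and a pathwise theorem}\label{sec2}
For $\mu\in[0,1)$ consider the scheme
\begin{align}\label{eq:msgd}
V_n=\mu V_{n-1}+(1-\mu)(\Gamma_n+D_n),\qquad X_n=X_{n-1}+\gamma_nV_n,
\end{align}
which is \eqref{eq:sgd} for $\mu=0$.

\begin{theorem}\label{theoM}
Theorems~\ref{theo1} and~\ref{theo2} hold for \eqref{eq:msgd}.
\end{theorem}

The only property of the noise that we use is a modulus of continuity.

\begin{defi}
Let $\Lambda\ge1$, $h_0>0$ and $E=\Lambda^2h_0$. A Lipschitz path $x$ on a compact interval is a \emph{$(\Lambda,h_0)$-trajectory} if there are a Lipschitz path $M$ and measurable paths $\hat x,g$ with $\dot x=-g+\dot M$, $g\in\cG(\hat x)$ and
\begin{gather*}
|g|\le\Lambda,\quad|\dot M|\le\Lambda,\quad|(f\circ x)'|\le\Lambda^2,\quad|\hat x-x|\le\Lambda h_0,\quad|f(\hat x)-f(x)|\le E,\\
|M(t)-M(s)|^2\le E|t-s|\quad\text{for all }s,t.
\end{gather*}
A path $x$ on a half-line, together with $M,\hat x,g$, is a \emph{noisy trajectory of order $\rho>0$} if, for some $A\ge0$ and all large $T$, its restriction to $[T,2T]$ is a $(T^A,T^{-1-2\rho-2A})$-trajectory.
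\end{defi}

The two bounds on $M$ together give, for every $\kappa\in(0,1)$,
\begin{align}\label{eq:M}
|M(t)-M(s)|^2\le E|t-s|\,(|t-s|/h_0)^\kappa .
\end{align}

\begin{theorem}\label{theoP}
Let $x$ be a noisy trajectory of order $\rho$ in a tame landscape.
\begin{enumerate}
\item[(a)] If $x$ is bounded, it converges to a point $x_\infty$ with $0\in\cG(x_\infty)$. Put $f_\infty=f(x_\infty)$. Either $|x(t)-x_\infty|=O(t^{-\rho'})$ and $|f(x(t))-f_\infty|=O(t^{-1-2\rho'})$ for all $\rho'<\rho$, or there are a rational $a\in(0,\rho)$ and $\Theta\neq0$ with
\begin{align}\label{eq:limit}
t^a(x(t)-x_\infty)\to\Theta,\qquad t^{1+2a}\bigl(f(x(t))-f_\infty\bigr)\to\frac{a^2}{1+2a}|\Theta|^2.
\end{align}
For $x_\infty$ in a bounded set, only finitely many values of $a$ occur.
\item[(b)] If $x$ is unbounded, the landscape is globally tame and $f$ is bounded from below, then \eqref{eq:limit} holds with $0$ in place of $x_\infty$, for some $f_\infty\in\R$, $\Theta\ne0$ and rational $a\in(-\frac12,0)$.
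\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{theo1}, \ref{theo2} and~\ref{theoM}]
Fix $0<\rho<\alpha/(1-\gamma)$. If $q=\infty$, we replace it by a finite value for which this inequality persists. Define $A$ by $1+2\rho+2A=\gamma/(1-\gamma)$. Then $A(1-\gamma)>\sigma':=\sigma+\frac1q+\eps$ for a small $\eps>0$.

For $K\in\N$, multiply $D_n$ by the indicator of the $\cF_{n-1}$-measurable event that $\E[|D_n|^q|\cF_{n-1}]\le(Kn^\sigma)^q$ and $\E[D_n|\cF_{n-1}]=0$. At every point of $\IM^{\sigma,q}$ this changes only finitely many terms once $K$ is large. By Burkholder's inequality, the sum of the modified $\gamma_nD_n$ over a dyadic block of length $2^j$ in $(2^i,2^{i+1}]$ has $L^q$-norm $O(2^{i(\sigma-\gamma)+j/2})$. Its modulus thus exceeds $2^{i(\sigma'-\gamma)+j/2}$ with probability $O(2^{-i(1+q\eps)})$. There are at most $2^{i+1}$ such blocks, and each interval of integers in $(2^i,2^{i+1}]$ is a disjoint union of blocks, with at most two of each length. By Borel--Cantelli, almost surely on $\IM^{\sigma,q}$,
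\begin{align}\label{eq:noise}
\Bigl|\sum_{n=k+1}^l\gamma_nD_n\Bigr|=O\bigl(k^{\sigma'}\gamma_k\sqrt{l-k}\bigr)\quad\text{uniformly for }k<l\le2k.
\end{align}
On $\IL^\sigma$ it follows that $|\Gamma_n|+|D_n|+|V_n|=O(n^{\sigma'})$. The sequence $Z_n=X_n+\frac{\mu}{1-\mu}\gamma_nV_n$ satisfies
\begin{align*}
Z_n-Z_{n-1}=\gamma_n\Gamma_n+\gamma_nD_n+\tfrac\mu{1-\mu}(\gamma_n-\gamma_{n-1})V_{n-1}.
\end{align*}
The last term is $O(n^{\sigma'-1}\gamma_n)$, so adding it to $\gamma_nD_n$ preserves \eqref{eq:noise}.

Let $x$ be piecewise linear with $x(t_n)=Z_n$. On $[t_{n-1},t_n)$ put $\hat x=X_{n-1}$, $g=-\Gamma_n$ and $\dot M=\dot x+g$. For $t_n\in[T,2T]$ we have $T^{-1-2\rho-2A}\asymp\gamma_n$ and $n^{\sigma'}=o(T^A)$. By \eqref{eq:chain}, $f$ has Lipschitz constant $O(n^\sigma)$ on the unit ball around $X_{n-1}$. Hence $x$ is a noisy trajectory of order $\rho$. Moreover, $|X_n-Z_n|+|f(X_n)-f(Z_n)|=O(t_n^{-1-2\rho})$. It remains to apply Theorem~\ref{theoP} for a sequence $\rho\uparrow\alpha/(1-\gamma)$. The cases (N) and (D) exclude each other because $a(1-\gamma)<\alpha$.
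\end{proof}

\section{Lipschitz vector fields on tame landscapes}\label{sec3}
In the following, $\Omega$ is a closed ball or, in the globally tame case, possibly all of $\R^d$. Thus $f$ and $\cG$ are definable on $\Omega$. The letters $c,C$ denote positive constants that may change from line to line. A family is definable if it is definable jointly in its parameters.

We freely use the basic properties of definable sets \cite{DM}: stability under first-order definitions, definable choice, and decomposition into finitely many $C^1$-cells. In particular, a definable null set in $\R^k$ has dimension less than $k$, and the finite sets in a definable family have bounded cardinality. We also need three deeper results.

\begin{enumerate}
\item[(T1)] \emph{Preparation} \cite{Pa,LR}. For definable $u:\R^m\times\R\to\R$ there is a finite partition into definable sets on each of which $|u(\lambda,s)|\asymp u_0(\lambda)|s-s_0(\lambda)|^l$. Here $u_0$ and the \emph{centre} $s_0$ are definable and $l\in\mathbb Q$. In particular, a positive definable function of one variable is comparable to a rational power near $0$ and near $\infty$, and only finitely many exponents occur in a definable family.
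\item[(T2)] \emph{Definability of limits} \cite{MS}. If $A_1,A_2,\ldots\subset\R^m$ belong to a definable family and $\cU$ is an ultrafilter on $\N$, then the set of all $z\in\R^m$ with $\{n:z\in A_n\}\in\cU$ is definable.
\item[(T3)] \emph{Lipschitz selection} \cite{FS}. There are $N$ and $C_d$, depending only on $d$, with the following property. Assign to each point of a metric space a non-empty compact convex subset of $\R^d$. If there is an $L$-Lipschitz selection on every subset with at most $N$ points, then there is a $C_dL$-Lipschitz selection on the whole space.
\end{enumerate}

\begin{lemma}\label{le:one}
For a definable family of functions $u_\lambda:\R\to\R$ there are $C,\beta>0$ and a definable family of finite sets $\Sigma_\lambda$ such that $u_\lambda$ is $C^1$ outside $\Sigma_\lambda$ and
\begin{enumerate}
\item[(a)] $|u_\lambda'(s)|\le C|u_\lambda(s)|/\dist(s,\Sigma_\lambda)$ for $s\notin\Sigma_\lambda$,
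\item[(b)] $|su_\lambda'(s)|\le CR^{-\beta}$ if $|u_\lambda|\le1$, $s>0$, $R\ge C$ and $(s/R,Rs)\cap\Sigma_\lambda=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply (T1) to $u$ and $u'$. Let $\Sigma_\lambda$ consist of $0$, the points where $u_\lambda$ is not $C^1$, the boundary points of the pieces, the centres and their negatives.

(a) Let $\delta=\dist(s,\Sigma_\lambda)$. On $[s,s+\delta/2]$ the function $u=u_\lambda$ is monotone, and $|u|$ and $|u'|$ vary by bounded factors. So $\delta|u'(s)|\le C|u(s+\delta/2)-u(s)|\le C|u(s)|$.

(b) Each centre has modulus at most $s/R$ or at least $Rs$. Hence $|\tau u'(\tau)|\asymp|su'(s)|(\tau/s)^k$ for $\tau\in[2s/R,Rs/2]$, with $k$ from a fixed finite set. If $k\neq0$, integration gives $c|su'(s)|R^{|k|}\le2$. If $k=0$ and $u'(s)\ne0$, then $|u(Rs/2)-u(s)|/|su'(s)|\asymp\log R$. If this case occurred for arbitrarily large $R$, a definable choice of $(\lambda,s)$ in terms of $R$ would give a definable function comparable to $\log R$. This contradicts (T1).
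\end{proof}

By part (a), the velocities of $N$ definable curves are, at most times, Lipschitz functions of their positions. Together with (T3), this produces vector fields.

\begin{prop}\label{prop:field}
Let $W_{\lambda,s}\subset\Omega$, $s>0$, be a definable family of sets. Let $\Phi_\lambda:(0,\infty)\times\R^d\times\R\to\R^m$ be a definable family of $C^1$-maps such that $\Phi_\lambda(s,x,f(x))$ is bounded, uniformly in $\lambda$, $s$ and $x\in W_{\lambda,s}$. Put
\begin{align*}
\err(x,v)=\max_{g\in\cG(x)}\bigl|\dd\Phi_\lambda(s,x,f(x))\,[s,v,\langle g,v\rangle]\bigr|.
\end{align*}
There are $C,\beta>0$ and a definable family of finite sets $\Sigma_\lambda\subset(0,\infty)$ with the following property. If $R\ge C$ and $(s/R,Rs)\cap\Sigma_\lambda=\emptyset$, then there is a $C$-Lipschitz field $v:W_{\lambda,s}\to\R^d$ with $|v(x)|\le C|x|$ and $\err(x,v(x))\le CR^{-\beta}$.
\end{prop}

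\begin{proof}
Let $L>0$ be a further parameter. For $\mathbf x=(x_1,\dots,x_N)\in W_{\lambda,s}^N$ let
\begin{align*}
e(\mathbf x)=1\wedge\min\bigl\{\max_j\err(x_j,v_j):|v_j|\le L|x_j|,\ |v_i-v_j|\le L|x_i-x_j|\ \forall i,j\bigr\}.
\end{align*}
Whenever $W_{\lambda,s}\neq\emptyset$, choose a tuple $(b_1(s),\dots,b_N(s))$, definably in $(\lambda,L,s)$, at which $e$ is at least half of its supremum. Apply Lemma~\ref{le:one} to the coordinates of $b_j$, $b_i-b_j$ and $\Phi_\lambda(s,b_j(s),f(b_j(s)))$, extended by zero. To the exceptional set we add the boundary of $\{s:W_{\lambda,s}\ne\emptyset\}$ and the points where \eqref{eq:chain} fails for some $b_j$. The latter form a definable null set and hence a finite set.

The constant $C$ of the lemma does not depend on $L$, so we may now fix $L=2C$. For $s$ and $R$ as in the statement, the vectors $v_j=sb_j'(s)$ then compete in the minimum, by part (a). By \eqref{eq:chain} and part (b),
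\begin{align*}
\err(b_j(s),v_j)=\Bigl|s\frac{\dd}{\dd s}\Phi_\lambda\bigl(s,b_j(s),f(b_j(s))\bigr)\Bigr|\le C'R^{-\beta}.
\end{align*}
Thus $e\le2C'R^{-\beta}<1$ for all tuples, if $R$ is large. Now apply (T3) to the sets $\{v:|v|\le L|x|,\ \err(x,v)\le2C'R^{-\beta}\}$.
\end{proof}

\section{A descent inequality in moving frames}\label{sec4}
We write $\Delta$ for the increment over the interval under consideration.

\begin{lemma}\label{le:young}
Let $\kappa\in(0,1)$. Let $x,M,V$ be Lipschitz paths on $I=[t,t+h]$ with $\dot x=-g+\dot M$, and let $\phi:I\to\R$. Suppose that on every subinterval
\begin{gather*}
\frac{|\Delta x|^2}{2\Delta t}+\Delta\phi\le\cE\Bigl(\frac{\Delta t}h\Bigr)^\kappa,\quad
\frac{|\Delta M|^2}{\Delta t}\le\cE\Bigl(\frac{\Delta t}h\Bigr)^\kappa,\quad |\Delta V|\le L|\Delta x|+L'\Delta t .
\end{gather*}
Then, with increments over $I$ and $\cD=|\Delta\phi|+\cE$,
\begin{align*}
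\Bigl|\int_I\langle g,V\rangle+\langle V(t),\Delta x-\Delta M\rangle\Bigr|\le C_\kappa h\bigl(L\cD+L'\sqrt{h\cD}\bigr).
\end{align*}
\end{lemma}

\begin{proof}
Let $S_j$ be the sum of squared increments over $2^j$ equal subintervals. As the increments of $\phi$ telescope, $S_j(x)$ and $S_j(M)$ are at most $2h\cD2^{-j\kappa}$. So $S_j(V)\le C(L^2h\cD+L'^2h^2)2^{-j\kappa}$. The left Riemann sums of levels $j-1$ and $j$ for $\int_I\langle V,\dd(M-x)\rangle=\int_I\langle g,V\rangle$ differ by at most $(S_j(V)S_j(M-x))^{1/2}$. Sum over $j\geq1$.
\end{proof}

The next proposition is the central estimate. For $p=e=B=0$ and $\xi=0$ it says that the noise cannot raise $f$ by much more than $E$, even over a very long time. The general case is the same statement in a frame moving with velocity $p$.

\begin{prop}\label{prop:descent}
For $\kappa\in(0,1)$ there is a constant $C$, depending only on $\kappa$, $\Omega$ and the landscape, with the following property. Let $x$ be a $(\Lambda,h_0)$-trajectory on $I$ such that $x$ and $\hat x$ stay in a set
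\begin{align*}
W=\{z\in\Omega:|z-z_0|\le R,\ y_1\le f(z)\le y_2\}.
\end{align*}
Let $p\in\R^d$, $e\in\R$ and $B,L\ge0$ satisfy $|p|\le\Lambda$, $|e|\le\Lambda^2$, $L|I|\le1$ and $(L|I||p|)^2\le B$. Suppose that there is an $L$-Lipschitz field $\xi:W\to\R^d$ with
\begin{align}\label{eq:xi}
|\xi(z)-p|^2+|p||\xi(z)-p|+|\langle g,\xi(z)\rangle-e|\le B\quad(z\in W,\ g\in\cG(z)).
\end{align}
Then $w(t)=x(t)-tp$ and $\phi(t)=f(x(t))+\langle p,w(t)\rangle-et$ satisfy, on every subinterval of $I$,
\begin{align}\label{eq:descent}
\frac{|\Delta w|^2}{2\Delta t}+\Delta\phi\le C\,\omega(\Delta t),\qquad\text{where }\ \omega(h)=Bh+E(h/h_0)^\kappa .
\end{align}
\end{prop}

\begin{proof}
We rescale a sequence of worst cases and show that the limit satisfies a better inequality.\smallskip

\noindent\underline{Step 1: Rescaling.} For given data, let $Q$ be the best constant in \eqref{eq:descent}. Since $|\dot w|\le3\Lambda$ and $|\dot\phi|\le5\Lambda^2$, the constant $10$ suffices for $\Delta t\le h_0$. So $Q$ is finite, and if $Q>10$ it is attained on an interval $[s,s+h]$ with $h>h_0$. Suppose that there is a sequence of data with $10<Q=Q_n\to\infty$. With increments over $[s,s+h]$, put $\cE=Q\omega(h)+|\Delta\phi|$ and $\ell=\sqrt{\cE h}$. For $t\in[0,1]$ and $z\in W$ let
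\begin{align*}
\pi_n(t,z)=(t,w,y),\quad w=\frac{z-x(s)-htp}{\ell},\quad y=\frac{f(z)-f(x(s))+\ell\langle p,w\rangle-eht}{\cE}.
\end{align*}
Let $Z_n=\pi_n([0,1]\times W)$. For $P=\pi_n(t,z)$ put
\begin{align*}
\cG_n(P)=\tfrac h\ell(\cG(z)+p),\qquad \xi_n(P)=\tfrac h\ell(\xi(z)-p).
\end{align*}
The pairs $(Z_n,\cG_n)$ belong to a definable family. We equip $Z_n$ with the metric $d_*=|t-t'|+|w-w'|$. Since $Bh/\cE\le1/Q_n$, the assumptions show that $|\xi_n|\le Q_n^{-1/2}$ and that $\xi_n$ is $1$-Lipschitz for $d_*$. Along a definable curve $(t,w,y)$ in $Z_n$, the chain rule \eqref{eq:chain} gives, at all but finitely many points,
\begin{align*}
y'=\langle\tilde g,w'-t'\xi_n\rangle+t'\tfrac h\cE\bigl(\langle g,\xi\rangle-e+\langle p,\xi-p\rangle\bigr)
\end{align*}
for all $\tilde g=\frac h\ell(g+p)\in\cG_n$. By \eqref{eq:xi} this implies
\begin{align}\label{eq:chain2}
|\langle\tilde g,w'-t'\xi_n\rangle-y'|\le|t'|/Q_n .
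\end{align}

Write $P_n(t)=(t,w_n(t),\phi_n(t))=\pi_n(t,x(s+ht))$ and $\hat P_n(t)=\pi_n(t,\hat x(s+ht))$. Then $\dot w_n=-g_n+\dot M_n$ with $g_n\in\cG_n(\hat P_n)$. From $E\le\cE/Q_n$, $h_0\le h$ and \eqref{eq:M} we get
\begin{align}\label{eq:small}
|\hat P_n-P_n|\le3Q_n^{-1/2},\quad|g_n|\,d_*(\hat P_n,P_n)\le\frac2{Q_n},\quad|\Delta M_n|^2\le\frac{(\Delta t)^{1+\kappa}}{Q_n}.
\end{align}
Since $\omega(\tau h)\le\tau^\kappa\omega(h)$ for $\tau\le1$, the choice of $Q$ and $[s,s+h]$ yields
\begin{align}\label{eq:norm}
\frac{|\Delta w_n|^2}{2\Delta t}+\Delta\phi_n\le(\Delta t)^\kappa,\qquad\tfrac12|w_n(1)|^2+\phi_n(1)+|\phi_n(1)|=1.
\end{align}
Also $P_n(0)=0$ and $|\phi_n(1)|\le1$, so the paths $P_n$ are uniformly bounded. Fix a non-principal ultrafilter $\cU$, and let $P(t)=(t,\bar w(t),\bar\phi(t))$ be the pointwise limit along $\cU$. It satisfies \eqref{eq:norm}, so $\bar w$ is continuous. We will prove that
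\begin{align}\label{eq:goal}
|\bar w(1)|^2+\bar\phi(1)\le0 .
\end{align}
This is a contradiction. Indeed, it forces $\bar\phi(1)\le0$, hence $|\bar w(1)|^2=2$ by \eqref{eq:norm}, hence $\bar\phi(1)\le-2$.\smallskip

\noindent\underline{Step 2: Admissible directions.} Let $A_n$ be the set of all $(P^0,\zeta,K,\eps)$, with $P^0,\zeta=(\zeta_t,\zeta_w,\zeta_y)\in\R^{d+2}$ and $K,\eps>0$, that have the following property. For all $P^1,\dots,P^N\in Z_n$ there are $v_1,\dots,v_N\in\R^d$ with $|v_i-v_j|\le Kd_*(P^i,P^j)$ and
\begin{align}\label{eq:adm}
|v_j-\zeta_w|+|\langle g,v_j\rangle-\zeta_y|\le K|P^j-P^0|+\eps\quad\text{for all }g\in\cG_n(P^j).
\end{align}
By (T2), the limit $A_\infty$ of these sets along $\cU$ is definable. Call $\zeta$ \emph{admissible at $P^0$} if there is a $K$ such that $(P^0,\zeta,K,\eps)\in A_\infty$ for all $\eps$. This is a definable condition, and the admissible vectors at a point form a linear space.

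We claim that the velocity of a definable $C^1$-curve $P^0:J\to\R^{d+2}$ on a compact interval is admissible almost everywhere. Let $J_n(K,\eps)$ be the set of times at which $(P^0,(P^0)',K,\eps)\notin A_n$. On this set choose violating tuples $P^j=(t^j,w^j,y^j)$, definably in the time and all parameters. Apply Lemma~\ref{le:one}(a) to the coordinates of $P^i-P^j$ for $0\le i,j\le N$. Add to the exceptional set the boundary of $J_n(K,\eps)$ and the points where \eqref{eq:chain2} fails. We obtain at most $C$ points, where here and below $C$ is independent of $n$, $K$ and $\eps$. At a time in $J_n(K,\eps)$ whose distance from these points is at least $\delta\le1$, put
\begin{align*}
v_j=(w^j)'-(t^j)'\,\xi_n(P^j).
\end{align*}
We have $|(t^j)'|\le C/\delta$ and hence $|v_i-v_j|\le C\delta^{-1}d_*(P^i,P^j)$. By \eqref{eq:chain2}, the left-hand side of \eqref{eq:adm} is at most $C\delta^{-1}(|P^j-P^0|+Q_n^{-1/2})$. For $\delta=C/K$ and large $n$, this contradicts the choice of the tuple. So, for large $K$ and then large $n$, the set $J_n(K,\eps)$ is covered by $C$ intervals of length $2C/K$. The same holds for its limit along $\cU$. These limits increase as $\eps\downarrow0$, so their union has measure $O(1/K)$. Letting $K\to\infty$ proves the claim.

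By the claim and Fubini's theorem, the coordinate vectors of a definable $C^1$-cell are admissible outside a definable subset of smaller dimension. By downward induction on the dimension, $\R^{d+2}$ has a finite partition into $C^1$-manifolds, called \emph{strata}, all of whose tangent vectors are admissible.\smallskip

\noindent\underline{Step 3: The limit equation.} Let $\zeta$ be admissible at $P(t)$ with constant $K$. We show that on every interval $[t,t']\subset[0,1]$
\begin{align}\label{eq:limiteq}
|\langle\zeta_w,\Delta\bar w\rangle+\zeta_y\Delta t|\le CK\,\Delta t\,\bigl(|\Delta\bar\phi|+(\Delta t)^\kappa\bigr).
\end{align}
Fix $\eps>0$. For $\cU$-almost all $n$, (T3) gives a $C_dK$-Lipschitz field $v$ on $(Z_n,d_*)$ that satisfies \eqref{eq:adm} at every point, with $P^0=P(t)$. Put $\cD_n=|\Delta\phi_n|+(\Delta t)^\kappa$. Applying \eqref{eq:norm} on $[t,u]$ and on $[u,t']$ gives $|P_n(u)-P_n(t)|\le4\cD_n$ for $u\in[t,t']$. With \eqref{eq:small} we obtain, uniformly on $[t,t']$ and with $o(1)$ taken along $\cU$,
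\begin{align*}
\langle g_n,v(P_n)\rangle=\langle g_n,v(\hat P_n)\rangle+o(1)=\zeta_y+O(K\cD_n+\eps)+o(1).
\end{align*}
Moreover, $v(P_n(t))=\zeta_w+O(\eps)+o(1)$. Apply Lemma~\ref{le:young} to $V=v(P_n)$, noting that $\Delta t\le\cD_n$. Taking the limit along $\cU$ and then $\eps\to0$ gives \eqref{eq:limiteq}.\smallskip

\noindent\underline{Step 4: Proof of \eqref{eq:goal}.} Suppose that \eqref{eq:goal} fails. Then, for a small $\eps>0$,
\begin{align*}
\psi(t)=\bar\phi(t)+2\langle\bar w(1),\bar w(t)\rangle-(|\bar w(1)|^2+\eps)t
\end{align*}
satisfies $\psi(0)=0<\psi(1)$. By \eqref{eq:norm}, $\Delta\psi\le o(1)$ uniformly as $\Delta t\downarrow0$. Hence, for $c\in(0,\psi(1))$, the time $\tau_c=\inf\{t:\psi(t)\ge c\}$ satisfies $\psi(\tau_c)=c$, and $\tau_c$ is strictly increasing in $c$. Some stratum $S$ contains $P(\tau_c)$ for uncountably many $c$. All but countably many of these values are continuity points of $c\mapsto\tau_c$ and are approached from the right by others. So we can choose such values $c_j\downarrow c$ with $\tau_{c_j}\downarrow\tau_c$.

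Take increments over $[\tau_c,\tau_{c_j}]$ and let $j\to\infty$. Then $0<\Delta\psi\to0$, hence $\Delta\bar\phi\to0$ and $\Delta P\to0$. Applying \eqref{eq:limiteq} to a basis of the tangent space $T$ of $S$ at $P(\tau_c)$ gives
\begin{align}\label{eq:tan}
\langle\zeta_w,\Delta\bar w\rangle+\zeta_y\Delta t=o(\Delta t)|\zeta|\quad\text{uniformly for }\zeta\in T.
\end{align}
In particular, $\zeta_w=0$ implies $\zeta_y=0$, so that $|\zeta_y|\le C|\zeta_w|$ on $T$. The projection $\zeta$ of $\Delta P$ onto $T$ equals $\Delta P+o(|\Delta P|)$. Therefore $|\Delta\bar\phi|\le C(|\Delta\bar w|+\Delta t)$, and \eqref{eq:tan} for this $\zeta$ reads
\begin{align*}
|\Delta\bar w|^2+\Delta\bar\phi\,\Delta t=o\bigl(|\Delta\bar w|^2+(\Delta t)^2\bigr).
\end{align*}
The last two estimates imply $|\Delta\bar w|=O(\Delta t)$ and then
\begin{align*}
\frac{\Delta\psi}{\Delta t}=-\Bigl|\frac{\Delta\bar w}{\Delta t}-\bar w(1)\Bigr|^2-\eps+o(1).
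\end{align*}
This contradicts $\Delta\psi>0$.
\end{proof}

\section{Proof of Theorem~\ref{theoP}}\label{sec5}
In Section~\ref{sec51} we cut the trajectory into pieces according to the value of $f$ and prove convergence in the bounded case. Section~\ref{sec52} determines the order of the error, and Section~\ref{sec53} its direction. If $x$ is bounded, let $\Omega$ be a ball that eventually contains $x$ and $\hat x$. Otherwise let $\Omega=\R^d$. All estimates are for sufficiently large times.

\subsection{Passing from one level to the next}\label{sec51}
Fix $0<\rho_1<\rho_2<\rho$ and put $\eta(t)=t^{-1-2\rho_2}$. Choose $\kappa$ so small that $E(T/h_0)^\kappa=o(\eta(T))$, where $E$ and $h_0$ belong to $[T,2T]$. Proposition~\ref{prop:descent} with $p=e=B=0$ and $\xi=0$, together with \eqref{eq:M}, shows that on subintervals of $[T,2T]$
\begin{align}\label{eq:D}
\frac{|\Delta x|^2}{2\Delta t}+\Delta f\le\eta(T)\Bigl(\frac{\Delta t}T\Bigr)^\kappa,\qquad\frac{|\Delta M|^2}{\Delta t}\le\eta(T)\Bigl(\frac{\Delta t}T\Bigr)^\kappa,
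\end{align}
where $\Delta f=\Delta(f\circ x)$. Let $I=[t,t+h]$ with $h\le t$, and let $v$ be $L$-Lipschitz on $x(I)\cup\hat x(I)$. Lemma~\ref{le:young} and the bound $|g||\hat x-x|\le E$ give
\begin{align}\label{eq:test}
\Bigl|\int_I\langle g,v(\hat x)\rangle+\langle v(x(t)),\Delta x-\Delta M\rangle\Bigr|\le CLh\bigl(|\Delta f|+\eta(t)\bigr).
\end{align}

Summing \eqref{eq:D} over dyadic intervals shows that $f(x(t'))\le f(x(t))+C\eta(t)$ for all $t'\ge t$. So $f(x(t))$ has a finite limit, which we take to be $0$, and $f(x(t))\ge-C\eta(t)$. Put
\begin{align*}
\bar\eta(t)=t^{-1-2\rho_1},\qquad y(t)=f(x(t))+\bar\eta(t),\qquad\theta=\frac{\rho_1}{1+2\rho_1}.
\end{align*}
Then $y\to0$, $y\ge\bar\eta/2$, $|f(x)|\le3y$ and $\eta=o(y)$.

Let $\eps>0$ be small and let $s_0$ be a large time. Put $y_k=(1-\eps)^ky(s_0)$, let $s_k$ be the first time after $s_0$ with $y(s_k)=y_k$, and let $I_k=[s_k,s_{k+1}]$. On $I_k$ we have $|y-y_k|\le\eps y_k$. Splitting an interval $J\subset I_k$ into dyadic pieces and using \eqref{eq:D}, we get
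\begin{align}\label{eq:diam}
\diam x(J)\le C\sqrt{|J|\,(\operatorname{osc}_J(f\circ x)+\eta(s_k))}\le C\sqrt{|J|y_k}.
\end{align}

Call $k$ \emph{noisy} if $\bar\eta(s_k)\ge3\eps y_k$. In this case
$y(2s_k)\le y_k-\frac12\bar\eta(s_k)+C\eta(s_k)\le y_{k+1}$. Since $1-2\theta=1/(1+2\rho_1)$, we conclude that
\begin{align}\label{eq:noisy}
|I_k|\le s_k\le C_\eps y_k^{2\theta-1},\qquad\diam x(I_k)\le C_\eps y_k^\theta .
\end{align}

Otherwise call $k$ \emph{regular}. Then $f(x)$ and $f(\hat x)$ are within $5\eps y_k$ of $y_k$ on $I_k$. Suppose that $J\subset I_k$ is an interval and that $v$ is an $L$-Lipschitz field on $x(J)\cup\hat x(J)$ with $|v|\le\nu$ and $\langle g,v(\hat x)\rangle\ge y_k/2$. For $[t,t+h]\subset J$ with $h\le t$, \eqref{eq:D} and \eqref{eq:test} give
\begin{align*}
\tfrac12hy_k\le C\nu\sqrt{\eps hy_k}+CL\eps hy_k .
\end{align*}
If $\eps$ is small in terms of $L$, it follows that $h\le C\eps\nu^2/y_k$. We apply this to the second half of $J$ and use \eqref{eq:diam}. With $C$ independent of $\eps$, we obtain
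\begin{align}\label{eq:regular}
|J|\le C\eps\nu^2/y_k,\qquad\diam x(J)\le C\eps\nu .
\end{align}

Let $W_s=\{z\in\Omega:s/2\le f(z)\le2s\}$. Proposition~\ref{prop:field} provides two kinds of $C$-Lipschitz fields with $\langle g,v(z)\rangle\ge f(z)-s/4$ for $g\in\cG(z)$.
\begin{enumerate}
\item[(F1)] The choice $\Phi(s,z,y)=y/s$ gives, for all small $s$, a field on $W_s$ with $|v(z)|\le C|z|$.
\item[(F2)] The choice $\Phi_r(s,z,y)=(z/r,y/s)$ gives a field on $W_s\cap\{|z|\le2r\}$ with $|v|\le CrR^{-\beta}$, provided that $R\ge C$ and $(s/R,Rs)\cap\Sigma_r=\emptyset$.
\end{enumerate}

Suppose that $x$ is bounded. Use (F2) with a fixed large $r$, with $s=y_k$ and with $R=c/y_k$. By \eqref{eq:noisy} and \eqref{eq:regular}, $\diam x(I_k)=O(y_k^\beta+y_k^\theta)$. This is summable, so $x$ converges. By \eqref{eq:D}, $T^{-1}\int_T^{2T}g\to0$. Since $\cG$ is upper semicontinuous with closed convex values, $0\in\cG(x_\infty)$. We now move the origin to $x_\infty$, take (F1) and (F2) in the new coordinates, and decrease $\eps$ accordingly.

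\subsection{The characteristic exponent}\label{sec52}
We distinguish the \emph{convergent case} $x(t)\to0$ and the \emph{unbounded case}. Consider $\Sigma_r$ for small $r$ in the first case and for $r\ge r_*$, with $r_*$ large, in the second. By (T1), each element of $\Sigma_r$ is either bounded away from zero or comparable to $r^{1/b}$, where $b$ lies in a finite set $\cB\subset\mathbb Q$. The elements of $\cB$ are positive in the convergent case and negative in the unbounded case. By treating $x_\infty$ and $f_\infty$ as further parameters in (F2), we can choose $\cB$ depending only on $\Omega$ and the landscape.

Fix $\vartheta\in(0,\theta)\setminus\cB$. Put $r_k=|x(s_k)|\vee y_k^\vartheta$ in the convergent case and $r_k=|x(s_k)|\vee r_*$ in the unbounded case. Let $d_k=\diam x(I_k)/r_k$. We claim that
\begin{gather}
d_k\le\tfrac12,\qquad|I_k|\le Cr_k^2/y_k,\label{eq:R1}\\
d_k\le CR^{-\beta}+Cy_k^{\theta-\vartheta}\quad\text{if }R\ge C\text{ and }(y_k/R,Ry_k)\cap\Sigma_{r_k}=\emptyset.\label{eq:R2}
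\end{gather}
For noisy $k$ this follows from \eqref{eq:noisy}. For regular $k$, let $J$ be the largest initial part of $I_k$ with $\diam x(J)\le r_k/2$. On $J$ we have $|x|,|\hat x|\le2r_k$. So (F1) and \eqref{eq:regular} give $\diam x(J)\le C\eps r_k<r_k/2$, whence $J=I_k$ and \eqref{eq:R1} holds. Then (F2) gives \eqref{eq:R2}. From now on $\eps$ is fixed.

Choose $\delta>0$ such that $|\log(1-\delta)|\le\frac12|b\log(1-\eps)|$ for all $b\in\cB\cup\{\vartheta\}$. For these $b$ put $z_k^b=\operatorname{sgn}(b)\log(r_k/y_k^b)$. By \eqref{eq:R2} there is a $K$ such that
\begin{align*}
d_k\le\delta\quad\text{whenever }|z_k^b|>K\text{ for all }b\in\cB .
\end{align*}
For large $k$, at most one of the numbers $z_k^b$, $b\in\cB\cup\{\vartheta\}$, lies in $[-K-2,K+2]$.\smallskip

\noindent\emph{Small errors.} Consider the convergent case. If $|x(s_k)|/y_k^\vartheta\in(1,2]$, then $d_k\le\delta$ and this ratio increases in the next step. If the ratio exceeds $2$, it still exceeds $1$ after the next step. So either $r_k=|x(s_k)|$ for all large $k$, or $r_k=y_k^\vartheta$ for all large $k$. In the latter case, summing \eqref{eq:R1} gives $s_k\le Cy_k^{2\vartheta-1}$, and therefore
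\begin{align}\label{eq:floor}
|x(t)|=O(t^{-\rho_0}),\quad|f(x(t))|=O(t^{-1-2\rho_0}),\quad\text{where }\rho_0=\frac\vartheta{1-2\vartheta}.
\end{align}
Here $\rho_0$ is arbitrarily close to $\rho$ for suitable $\rho_1$ and $\vartheta$. If \eqref{eq:floor} holds for all choices, we are in the first alternative of Theorem~\ref{theoP}(a). In the convergent case we may thus assume that $r_k=|x(s_k)|$ for all large $k$.\smallskip

\noindent\emph{Large errors.} Now $|r_{k+1}/r_k-1|\le d_k$ in both cases. For $b\in\cB$, the increments of $z_k^b$ exceed $-1$, and they are positive if $d_k\le\delta$. In particular, they are positive if $K<|z_k^b|\le K+2$. Hence, at late times, $z_k^b$ cannot leave either of the half-lines $(K,\infty)$ and $[-K-2,\infty)$. So either $(z_k^b)$ is bounded, or $|z_k^b|>K$ eventually.

Suppose that the second possibility holds for all $b\in\cB$. Then $d_k\le\delta$ eventually, so $|\log r_k|\le\frac12|b\log y_k|+C$ for all $b\in\cB$. Thus all elements of $\Sigma_{r_k}$ are at least $c\sqrt{y_k}$, and \eqref{eq:R2} applies with $R=c/\sqrt{y_k}$. It follows that $\sum d_k<\infty$, so $r_k$ converges in $(0,\infty)$. This is false in both cases.

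Consequently, $|x(s_k)|\asymp y_k^b$ for some $b\in\cB$, and necessarily $b<\vartheta$. By \eqref{eq:R1}, $s_k\le Cy_k^{2b-1}$. Conversely, fix $m$ with $r_{k+m}/r_k\notin[\frac12,2]$ for all large $k$. Then \eqref{eq:diam} gives $r_k/2\le|x(s_{k+m})-x(s_k)|\le C\sqrt{y_ks_{k+m}}$. Hence $s_k\asymp y_k^{2b-1}$. The rational number $a=b/(1-2b)$ is smaller than $\rho_1$, so $\bar\eta=o(y)$, and we arrive at
\begin{align}\label{eq:order}
|x(t)|\asymp t^{-a},\qquad f(x(t))\asymp t^{-1-2a}.
\end{align}
We have $a\in(0,\rho_1)$ in the convergent case and $a\in(-\frac12,0)$ in the unbounded case. Since $\cB$ is finite, only finitely many values of $a$ occur.

\subsection{Convergence of the direction}\label{sec53}
It remains to derive \eqref{eq:limit} from \eqref{eq:order}. For large $T$ we rescale by
\begin{align*}
\tilde x(u)=T^ax(T(1+u)),\quad\tilde f(z)=T^{1+2a}f(T^{-a}z),\quad\tilde\cG(z)=T^{1+a}\cG(T^{-a}z).
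\end{align*}
The paths $M$ and $\hat x$ are rescaled like $x$ and keep their names, and $g$ now denotes elements of $\tilde\cG$. The inequalities \eqref{eq:xi}, \eqref{eq:descent}, \eqref{eq:D} and \eqref{eq:test} are homogeneous under this scaling, and $\eta(T)$ becomes $\tilde\eta=T^{-2(\rho_2-a)}$. By \eqref{eq:order}, $\tilde x$ and $\tilde f(\tilde x)$ are bounded on $[0,1]$, uniformly in $T$.

Fix a large $K$. Apply Proposition~\ref{prop:field} with $s=1/T$ to $\Phi(s,x,y)=(s^{-a}x,s^{-1-2a}y)$. In rescaled variables, we obtain $\nu>0$ and, for all large $T$, a $C$-Lipschitz field $v_0$ on $\{|z|\le K,|\tilde f(z)|\le K\}$ with
\begin{align}\label{eq:euler}
|v_0(z)-az|+|\langle g,v_0(z)\rangle-(1+2a)\tilde f(z)|\le CT^{-\nu}\quad(g\in\tilde\cG(z)).
\end{align}
We decrease $\nu$ so that $h=T^{-\nu}$ satisfies $\tilde\eta\le h^2$. Starting from a large $T_0$, let $h_k=T_k^{-\nu}$ and $T_{k+1}=(1+h_k)T_k$. Then $\sum h_k=\infty$ and $\sum_{j\ge k}h_j^{3/2}=O(\sqrt{h_k})$. Put
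\begin{align*}
w_k=T_k^ax(T_k),\qquad F_k=T_k^{1+2a}f(x(T_k)),\qquad G_k=F_k-\tfrac a2|w_k|^2 .
\end{align*}
These sequences are bounded. Below we take $T=T_k$, $h=h_k$ and $u\in[0,h]$, and we write $\Delta w=w_{k+1}-w_k$ and $\Delta G=G_{k+1}-G_k$.\smallskip

\noindent\underline{Step 1: The sequence $(G_k)$ is almost decreasing.} Let $m_k=|\Delta\tilde f|$. By \eqref{eq:D}, the paths $\tilde x$ and $\hat x$ stay in
\begin{align}\label{eq:W}
W=\{z:|z-w_k|\le C\sqrt h,\ |\tilde f(z)-F_k|\le m_k+2h^2\}.
\end{align}
Put $p=-aw_k$ and $e=-(1+2a)F_k$. By \eqref{eq:euler}, the field $\xi=-v_0$ satisfies \eqref{eq:xi} on $W$ with $B=C(\sqrt h+m_k)$. The other assumptions of Proposition~\ref{prop:descent} hold because $h\to0$ and because, in the original variables, $p$ and $e$ are $O(T^{-1-a})$ and $O(T^{-2-2a})$. With $\chi=\Delta\tilde x-hp$ we get
\begin{align*}
\frac{|\chi|^2}{2h}+\Delta\tilde f+\langle p,\chi\rangle-eh\le C(h^{3/2}+hm_k).
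\end{align*}
Since $w_{k+1}=(1+h)^a\tilde x(h)$ and $F_{k+1}=(1+h)^{1+2a}\tilde f(\tilde x(h))$, we have $\Delta w=\chi+O(h^{3/2})$ and
\begin{align*}
\Delta G=\Delta\tilde f-eh+\langle p,\chi\rangle-\tfrac a2|\Delta w|^2+O(h^{3/2}+hm_k).
\end{align*}
In particular $m_k\le|\Delta G|+C\sqrt h$. It follows that $\frac{|\Delta w|^2}{5h}+\Delta G\le Ch|\Delta G|+Ch^{3/2}$. Considering the two signs of $\Delta G$ separately, we find
\begin{align*}
\frac{|\Delta w|^2}{10h}+\Delta G\le C_1h^{3/2}.
\end{align*}
So $G_k$ has a limit $G_\infty$. The sequence $H_k=G_k-G_\infty+C_1\sum_{j\ge k}h_j^{3/2}$ decreases to zero and satisfies
\begin{align}\label{eq:H}
|\Delta w|^2\le10h_k(H_k-H_{k+1}),\qquad H_k=G_k-G_\infty+O(\sqrt{h_k}).
\end{align}

\noindent\underline{Step 2: The sequence $(w_k)$ has finite length.} Put $\tilde G(z)=\tilde f(z)-\frac a2|z|^2-G_\infty$. Apply Proposition~\ref{prop:field}, with parameter $T$, to the sets and maps given in rescaled variables by
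\begin{align*}
W_{T,s}=\{|z|\le K,\ s/2\le\tilde G(z)\le2s\},\qquad\Phi_T=(z,\tilde G/s).
\end{align*}
By (T1) there are $c\in(0,1)$ and $\delta\in(0,\nu)$ such that $\Sigma_T\cap(T^{-\delta},c)=\emptyset$ for large $T$. So we may take $R=c/s$ whenever $s$ is small and $s\ge T^{-\delta/2}$. For such $s$ we obtain a $C$-Lipschitz field $v$ on $W_{T,s}$ with
\begin{align}\label{eq:dual}
|v(z)|\le Cs^\beta,\qquad\langle g-az,v(z)\rangle\ge s/4\quad(g\in\tilde\cG(z)),
\end{align}
where we may assume $\beta\le\frac12$. Fix a small $\eps'>0$. Each large $k$ falls into one of three classes.

\emph{(i) $H_k<T_k^{-\delta/2}$.} By \eqref{eq:H} and the Cauchy--Schwarz inequality, the sum of $|\Delta w|$ over those $k$ in this class with $T_k\in[2^j,2^{j+1})$ is $O(2^{-j\delta/4})$.

\emph{(ii) $H_{k+1}<(1-\eps')H_k$.} Then $|\Delta w|\le\sqrt{10H_k}\le C(H_k^\beta-H_{k+1}^\beta)$.

\emph{(iii) Neither holds.} Take $s=H_k$. Then $\sqrt h=o(s)$ and $m_k\le2\eps's$, so the set \eqref{eq:W} lies in $W_{T,s}$. By \eqref{eq:dual}, $\langle g,v(\hat x)\rangle\ge s/4-\langle p,v(w_k)\rangle-C\sqrt h$ on $[0,h]$. Since $|\Delta M|\le h^{3/2}$, \eqref{eq:test} gives
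\begin{align*}
\tfrac14hs+\langle v(w_k),\chi\rangle\le C\eps'hs .
\end{align*}
For small $\eps'$ this yields $|\chi|\ge chs^{1-\beta}$, and hence $|\Delta w|\ge chH_k^{1-\beta}$. By \eqref{eq:H},
\begin{align*}
|\Delta w|\le CH_k^{\beta-1}(H_k-H_{k+1})\le C(H_k^\beta-H_{k+1}^\beta).
\end{align*}

Altogether $\sum_k|w_{k+1}-w_k|<\infty$. Thus $w_k$ converges to a vector $\Theta$, which is non-zero by \eqref{eq:order}. It follows that $F_k$ has a limit $F_\infty$ and that $m_k\to0$. By \eqref{eq:W}, $t^ax(t)\to\Theta$ and $t^{1+2a}f(x(t))\to F_\infty$.\smallskip

\noindent\underline{Step 3: The constant.} Insert $v_0$ into \eqref{eq:test}. By \eqref{eq:euler} and \eqref{eq:W},
\begin{align*}
(1+2a)hF_k+\langle aw_k,\chi+hp\rangle=o(h).
\end{align*}
That is, $h_k\bigl((1+2a)F_\infty-a^2|\Theta|^2+o(1)\bigr)=O(|w_{k+1}-w_k|)$. The right-hand side is summable and $(h_k)$ is not. Hence $F_\infty=a^2|\Theta|^2/(1+2a)$, and the proof is complete.\qed

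\section{Neural networks and an example}\label{sec6}
For analytic activation and loss functions and compactly supported data, the risk of a neural network is analytic \cite{DK}. If the samples are independent, the noise is a martingale difference sequence that is bounded on $\IL$. So Theorem~\ref{theo1} applies with $\sigma=0$ and $q=\infty$.

The same holds for the empirical risk of a ReLU network with analytic loss function, trained with independent uniform mini-batches. By \cite{BP}, applying the chain rule formally to the Clarke derivatives of the layers gives a conservative field that contains the output of backpropagation. Its convex hull is definable on balls, so the landscape is tame. In both settings, for every $\gamma\in(\frac12,1)$, almost every bounded run has error at most $n^{1/2-\gamma+o(1)}$ or has an exact rate and a limit direction.

The noise is negligible compared with the error in the drift regime, but it can still be responsible for the direction. On $\R^4\ni(u,v,z)$, with $z\in\R^2$, let
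\begin{align*}
f(u,v,z)=\tfrac1{10}u^{10}-\tfrac13v^3-u^{14}v+(\tfrac12+v)|z|^2 .
\end{align*}
Let $\gamma_n=n^{-3/5}$ and $D_n=(0,0,\pm e_n)$, where $e_n$ is a predictable unit vector orthogonal to $z_{n-1}$ and the signs are independent and symmetric. Here $\alpha=\frac1{10}$.

\begin{prop}\label{prop:example}
Every trajectory of $\dot x=-\nabla f(x)$ that converges to $0$ lies in $\{u=0\}$. In contrast, SGD started at a large time $n_0$ in a suitable open set converges to $0$ in the drift regime, with $a=\frac18$ and $\Theta/|\Theta|=(1,0,0,0)$.
\end{prop}

\begin{proof}
Suppose that a trajectory tends to $0$ and $u\not\equiv0$. Then $\dot u=-(1+o(1))u^9$, so $u^{14}\asymp t^{-7/4}$, while $z$ decays exponentially. Hence $\dot v=v^2+u^{14}-|z|^2\ge v^2+ct^{-7/4}$ for large $t$. As $v\to0$, the second term forces $v\le-ct^{-3/4}$. The first term then gives $(1/|v|)'\ge1$, so $|v|=O(1/t)$. This is a contradiction.

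For the SGD, the triple $(u,v,s)$ with $s=|z|^2$ follows the deterministic recursion
\begin{gather*}
u\mapsto u-\gamma_n(u^9-14u^{13}v),\qquad v\mapsto v+\gamma_n(v^2+u^{14}-s),\\
s\mapsto(1-\gamma_n(1+2v))^2s+\gamma_n^2 .
\end{gather*}
We show that for large $n$ it preserves the moving box
\begin{align*}
\tfrac12n^{-1/20}\le u\le n^{-1/20},\qquad-2n^{-3/10}\le v\le0,\qquad\tfrac14n^{-3/5}\le s\le n^{-3/5}.
\end{align*}
Each of the three maps is increasing in its own variable, so it suffices to inspect the faces. Up to factors $1+o(1)$, the increment of $u$ is $-2^{-9}n^{-21/20}$ on the lower face and $-n^{-21/20}$ on the upper face. These faces move by $-\frac1{40}n^{-21/20}$ and $-\frac1{20}n^{-21/20}$. Since $u^{14}=o(n^{-3/5})$, the increments of $v$ and $s$ on their faces point inwards and have size at least $\frac15n^{-6/5}$, whereas those faces move by $O(n^{-13/10})$. So the box is preserved. Inside it, $|X_n|\asymp n^{-1/20}\asymp t_n^{-1/8}$ and $X_n/|X_n|\to(1,0,0,0)$. This excludes (N), so (D) holds.
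\end{proof}

\end{document}
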